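# A Short Proof for the Design of Experiments in Stochastic Contextual Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Zanette, Dong, Lee and Brunskill (2021) showed that one exploration policy, computed in advance from contexts without rewards, learns a stochastic contextual linear bandit at the minimax rate up to logarithmic factors. We give a short, self-contained proof of their theorem for the same algorithms and estimator. We place the offline and online samples in one exponential supermartingale with opposite signs, so that their expected covariances cancel. The supermartingale property follows from two derivatives of a trace, and no matrix concentration theorem is quoted. The proof also gives a stronger statement: as many offline contexts as online samples suffice at every admissible level of regularization.

## 1 Introduction

Many experiments must be fixed before they start, because changing the policy during data collection is costly. The designer often has past contexts, such as records of earlier users, but no rewards. Zanette et al. (2021) showed that this is enough when rewards are linear. Their *planner* simulates reward-free LinUCB on the past contexts, and their *sampler* deploys the uniform mixture of the simulated policies.

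The difficult step is to show that the sampler collects as much information as the planner simulated. The planner is adaptive, so its features are dependent and their total conditional covariance is random. The original proof compares both datasets with this random matrix. It cuts the planner's run into phases, counts the phases, and takes a union bound over their possible lengths. Within each phase it splits the spectrum and applies matrix Chernoff bounds to the pieces. We show that all of this can be avoided.

**Setting and goal.** There are $M$ offline contexts, $N\le M$ online samples, features in $\mathbb R^d$ and a regularization level $\lambda$. Theorem 1 of Zanette et al. (2021) guarantees prediction error $\epsilon$ and suboptimality $2\epsilon$ when
$$N=\widetilde\Omega\Big(\frac{d\beta}{\epsilon^2}\Big),\qquad M=\widetilde\Omega\Big(\frac{d^2\beta}{\lambda\epsilon^2}\Big),\qquad \Omega\Big(\ln\frac d\delta\Big)\le\lambda\le d. \tag{1}$$
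Here $\delta$ is the failure probability and $\sqrt\beta$ is the confidence radius defined in Eq. (3). Our goal is an elementary proof of this statement in full.

**Contributions.**

- We compare the offline and online covariances in one step (Lemma 4), with no phases, spectral splitting or covering argument.
- Both phases are handled by one inequality (Lemma 2), which we prove by calculus. Its one-dimensional case also replaces the Bernstein and reverse Bernstein inequalities of the original analysis.
- We remove the factor $d/\lambda$ from the offline requirement in Eq. (1), drop the restriction $\lambda\le d$, and give explicit constants.

## 2 Related Work

Ruan et al. (2020) learn an exploration policy from sampled contexts, with an offline requirement of high degree in $d$. Zanette et al. (2021) reduce this requirement with the algorithms studied here. Their proof relies on the matrix Chernoff bound of Tropp (2012), and through it on Lieb's concavity theorem.

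The other analyses we know concern different algorithms. Pacchiano et al. (2023) compare offline and online data norms over a general function class, using equally many samples in both phases. They assume bounded rewards and output a mixture of optimistic policies. In the linear case they recover the rate $d^2/\epsilon^2$, but not the faster rate for small state–action spaces. Brunskill et al. (2026) let the learner choose the contexts.

The closest analysis is that of Zhang et al. (2021). They modify the planner and obtain a better dependence on $M$ than ours. Their Lemma 1 is a matrix concentration inequality for adapted sequences with random upper bounds. Applying it once to each phase would give a version of our Lemma 4 with an extra logarithm of $M$, but would leave the main work inside that inequality. Our offline bound is therefore an improvement for the original algorithm, and not a new rate for the problem.

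Our tools have well-known sources. The trace exponential method is due to Ahlswede and Winter (2002), and Oliveira (2010) and Tropp (2011) developed it for martingales. Lemma 2 is a rank-one form of the supermartingale in Tropp (2011, Lemma 2.1), where it is derived from Lieb's theorem, and we do not claim its statement as new. The determinant arguments in Lemma 3 follow Abbasi-Yadkori et al. (2011). Lemma 1 is standard fixed-design regression (Lattimore and Szepesvári, 2020, Chapter 20), with Gaussian averaging as in Hsu et al. (2012). The division into regression error, offline uncertainty and online uncertainty is that of Zanette et al. (2021). What we add is the cancellation between the two phases and an elementary route through the whole argument.

## 3 Setup

Contexts $s\in\mathcal S$ are drawn independently from a distribution $\mu$. Playing $a\in\mathcal A_s$ gives the reward $\phi(s,a)^\top\theta^\star+\eta$, where $\phi(s,a)\in\mathbb R^d$ is known and $\theta^\star$ is unknown. The noise $\eta$ is drawn afresh in each round and is mean zero and 1-subgaussian given $(s,a)$. As in the original analysis, $\|\phi(s,a)\|_2\le1$. Maxima over actions are assumed to be attained, and ties are broken by a fixed measurable rule.

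We write $\|x\|_V^2=x^\top Vx$, and $\preceq$ denotes the positive semidefinite order. Online quantities carry a prime.

### 3.1 Objective and Error Decomposition

The online features $\phi'_1,\dots,\phi'_N$ and rewards $r'_1,\dots,r'_N$ define
$$\Sigma'=\lambda I+\sum_{n=1}^N\phi'_n\phi_n'^\top,\qquad \widehat\theta=(\Sigma')^{-1}\sum_{n=1}^N\phi'_nr'_n,\qquad \widehat\pi(s)=\arg\max_{a\in\mathcal A_s}\phi(s,a)^\top\widehat\theta. \tag{2}$$
For $\delta\in(0,1)$ we use the confidence radius of Zanette et al. (2021),
$$\sqrt\beta=\min\{b_1,b_2\}+\sqrt\lambda\,\|\theta^\star\|_2, \tag{3}$$
where
$$b_1=\sqrt{2\ln(2|\mathcal S\times\mathcal A|)+\ln\tfrac1\delta},\qquad b_2=2\sqrt{2d\ln6+\ln\tfrac1\delta}.$$
If there are infinitely many state–action pairs, then $b_1=\infty$.

The quantity to control is the prediction error
$$\mathrm{Err}=\mathbb E_{s\sim\mu}\max_{a\in\mathcal A_s}\big|\phi(s,a)^\top(\theta^\star-\widehat\theta)\big|.$$
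Since $(\phi(s,a)-\phi(s,\widehat\pi(s)))^\top\widehat\theta\le0$ for every action $a$, it also bounds the suboptimality of $\widehat\pi$:
$$\mathbb E_{s\sim\mu}\max_{a\in\mathcal A_s}\big(\phi(s,a)-\phi(s,\widehat\pi(s))\big)^\top\theta^\star\le2\,\mathrm{Err}. \tag{4}$$

Define the *uncertainty* of a positive definite matrix $V$ by
$$U(V)=\mathbb E_{s\sim\mu}\max_{a\in\mathcal A_s}\|\phi(s,a)\|^2_{V^{-1}}.$$
The expectation is over a fresh context only, so $U(V)$ is random when $V$ is. The following reduction is proved in Appendix A.

**Lemma 1 (Linear Regression).** *If the online actions are chosen without using the rewards, then $\mathrm{Err}\le2\sqrt{\beta\,U(\Sigma')}$ with probability at least $1-\delta/3$.*

## 4 Algorithms

We recall the two algorithms of Zanette et al. (2021). They take $M\ge N$ and use the scaling $\alpha=N/M\in(0,1]$.

**Planner.** Given offline contexts $s_1,\dots,s_M$, set $\Sigma_1=\lambda I$. For $m=1,\dots,M$:

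1. If $m=1$ or $\det\Sigma_m>2\det\Sigma_{\underline m}$, set $\underline m\leftarrow m$.
2. Define the policy $\pi_m(s)=\arg\max_{a\in\mathcal A_s}\|\phi(s,a)\|_{\Sigma_{\underline m}^{-1}}$.
3. Set $\phi_m=\phi(s_m,\pi_m(s_m))$ and $\Sigma_{m+1}=\Sigma_m+\alpha\,\phi_m\phi_m^\top$.

We write $\Sigma=\Sigma_{M+1}$ for the planner's final covariance.

**Sampler.** For $n=1,\dots,N$:

1. Receive $s'_n\sim\mu$ and independently draw $m_n$ uniformly from $\{1,\dots,M\}$.
2. Play $a'_n=\pi_{m_n}(s'_n)$, and record $\phi'_n=\phi(s'_n,a'_n)$ and the reward $r'_n$.

## 5 Main Result

**Theorem 1.** *Let $\delta\in(0,1)$. Run the planner and the sampler with any $M\ge N\ge1$ and $\lambda\ge\frac52\ln\frac{3d}\delta$. With probability at least $1-\delta$,*
$$\mathrm{Err}\le\sqrt{\frac{32\,\beta\,\Gamma}{N}},\qquad\text{where}\quad\Gamma=d\ln\Big(1+\frac N{d\lambda}\Big)+\ln\frac3\delta. \tag{5}$$
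*In particular, let $\epsilon\in(0,1]$ and suppose that*
$$N\ge\frac{64\beta}{\epsilon^2}\Big(d\ln\frac{64\beta}{\epsilon^2}+\ln\frac3\delta\Big). \tag{6}$$
*Then on the same event*
$$\mathbb E_{s\sim\mu}\max_{a\in\mathcal A_s}\big|\phi(s,a)^\top(\theta^\star-\widehat\theta)\big|\le\epsilon
\quad\text{and}\quad
\mathbb E_{s\sim\mu}\max_{a\in\mathcal A_s}\big(\phi(s,a)-\phi(s,\widehat\pi(s))\big)^\top\theta^\star\le2\epsilon.$$

This contains the original theorem, for both small and large state–action spaces. Eq. (6) is the condition $N=\widetilde\Omega(d\beta/\epsilon^2)$, and the only condition on $M$ is the one built into the algorithms. Table 1 compares the requirements.

| | Zanette et al. (2021) | Theorem 1 |
|---|---|---|
| Offline data $M$ | $d^2\beta/(\lambda\epsilon^2)$ | $d\beta/\epsilon^2$ |
| Online data $N$ | $d\beta/\epsilon^2$ | $d\beta/\epsilon^2$ |
| Regularization | $24\ln\frac{8d}\delta\le\lambda\le d$ | $\lambda\ge\frac52\ln\frac{3d}\delta$ |

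*Table 1: Sufficient conditions. Sample sizes omit constants and logarithms. The constant 24 is the one used in the original proof.*

## 6 Proof

We use the following inequality twice, once in dimension $1$ and once in dimension $d$. Its coefficients may have either sign. The proof is in Appendix B.

**Lemma 2 (Signed Rank-One Sums).** *Let $z_1,\dots,z_T\in\mathbb R^k$ be adapted to a filtration $(\mathcal F_i)$, with $\|z_i\|_2\le1$, and write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_{i-1}]$. Fix real numbers $t_1,\dots,t_T$ and $\rho\in(0,1)$. With probability at least $1-\rho$,*
$$\sum_{i=1}^Tt_i\,z_iz_i^\top\preceq\sum_{i=1}^T(e^{t_i}-1)\,\mathbb E_i[z_iz_i^\top]+\ln\frac k\rho\cdot I.$$

Our filtration reveals $s_1,\dots,s_M$ one at a time, and then the pairs $(s'_n,m_n)$ one at a time. Note that $\Sigma_m$ and $\pi_m$ are determined before $s_m$ is revealed.

### 6.1 Offline Uncertainty

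**Lemma 3 (Offline Uncertainty).** *If $\lambda\ge1$, then $U(\Sigma)\le4\Gamma/N$ with probability at least $1-\delta/3$.*

*Proof.* Let $\ell_m=\alpha\|\phi_m\|^2_{\Sigma_m^{-1}}\in[0,1]$, so that $\det\Sigma_{m+1}=(1+\ell_m)\det\Sigma_m$. We have $x\ln2\le\ln(1+x)$ on $[0,1]$, and $\operatorname{tr}\Sigma\le d\lambda+N$. Together with the AM–GM inequality for the eigenvalues of $\Sigma$, these give
$$\ln2\sum_{m=1}^M\ell_m\le\ln\frac{\det\Sigma}{\lambda^d}\le d\ln\Big(1+\frac N{d\lambda}\Big). \tag{7}$$

After step 1 of round $m$, the eigenvalues of $\Sigma_{\underline m}^{-1/2}\Sigma_m\Sigma_{\underline m}^{-1/2}$ are at least $1$ and have product at most $2$. Hence $\Sigma_m\preceq2\Sigma_{\underline m}$. Since also $\Sigma_{\underline m}\preceq\Sigma$, every context $s$ satisfies
$$\max_a\|\phi(s,a)\|^2_{\Sigma^{-1}}\le\max_a\|\phi(s,a)\|^2_{\Sigma_{\underline m}^{-1}}=\|\phi(s,\pi_m(s))\|^2_{\Sigma_{\underline m}^{-1}}\le2\|\phi(s,\pi_m(s))\|^2_{\Sigma_m^{-1}}.$$
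Integrate over $s\sim\mu$. As $s_m$ has law $\mu$ given the past, we get $\alpha\,U(\Sigma)\le2\,\mathbb E_m\ell_m$.

Now sum over $m$, and apply Lemma 2 with $k=1$, $z_m=\sqrt{\ell_m}$ and $t_m=-\ln2$. With probability at least $1-\delta/3$,
$$\frac N4\,U(\Sigma)\le\frac12\sum_{m=1}^M\mathbb E_m\ell_m\le\ln2\sum_{m=1}^M\ell_m+\ln\frac3\delta\le\Gamma,$$
where the last step is Eq. (7). ∎

### 6.2 Online Uncertainty

The next lemma does not use the planner's rule for choosing policies. It needs only that each $\pi_m$ is fixed before $s_m$ is seen.

**Lemma 4 (From Offline to Online).** *With probability at least $1-\delta/3$,*
$$\Sigma\preceq2\Sigma'+\Big(\frac52\ln\frac{3d}\delta-\lambda\Big)I.$$

*Proof.* Let $Q_m=\mathbb E_{s\sim\mu}\,\phi(s,\pi_m(s))\phi(s,\pi_m(s))^\top$. Given the past, $\phi_m\phi_m^\top$ has mean $Q_m$, and each $\phi'_n\phi_n'^\top$ has mean $\frac1M\sum_mQ_m$.

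Apply Lemma 2 to the single sequence $\phi_1,\dots,\phi_M,\phi'_1,\dots,\phi'_N$. Give each offline term the coefficient $\ln(1+\alpha/2)$ and each online term the coefficient $-\ln2$. Since $\alpha=N/M$, the conditional means cancel:
$$\frac\alpha2\sum_{m=1}^MQ_m-\frac N2\cdot\frac1M\sum_{m=1}^MQ_m=0.$$
Thus, with probability at least $1-\delta/3$,
$$\ln\Big(1+\frac\alpha2\Big)\sum_{m=1}^M\phi_m\phi_m^\top\preceq\ln2\sum_{n=1}^N\phi'_n\phi_n'^\top+\ln\frac{3d}\delta\cdot I.$$
By concavity, $\ln(1+\alpha/2)\ge\alpha\ln\frac32\ge\frac25\alpha$. Also $\ln2\le\frac45$. Therefore
$$\tfrac25(\Sigma-\lambda I)\preceq\tfrac45(\Sigma'-\lambda I)+\ln\tfrac{3d}\delta\cdot I,$$
which rearranges to the claim. ∎

### 6.3 Conclusion and Tradeoffs

*Proof of Theorem 1.* The assumption on $\lambda$ implies $\lambda\ge1$. The events of Lemmas 1, 3 and 4 hold together with probability at least $1-\delta$. On their intersection $\Sigma\preceq2\Sigma'$, so $(\Sigma')^{-1}\preceq2\Sigma^{-1}$ and
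$$\mathrm{Err}^2\le4\beta\,U(\Sigma')\le8\beta\,U(\Sigma)\le\frac{32\beta\Gamma}N.$$
This is Eq. (5).

Let $\kappa=64\beta/\epsilon^2$, which is at least $1$ because $\beta\ge2\ln2$. The tangent bound $\ln y\le\ln\kappa+y/\kappa-1$ at $y=1+N/d$, followed by Eq. (6), gives
$$\Gamma\le d\ln\kappa+\frac N\kappa+\ln\frac3\delta\le\frac{2N}\kappa.$$
Hence $\mathrm{Err}^2\le64\beta/\kappa=\epsilon^2$, and Eq. (4) bounds the suboptimality by $2\epsilon$. ∎

**Smaller regularization.** Since $\Sigma'\succeq\lambda I$, Lemma 4 always gives $\Sigma\preceq\big(2+\frac5{2\lambda}\ln\frac{3d}\delta\big)\Sigma'$. So Eq. (5) holds for every $\lambda\ge1$ with $32$ replaced by $32+\frac{40}\lambda\ln\frac{3d}\delta$. This covers the choice $\lambda=\alpha=1$, which Zanette et al. (2021) found to work well in experiments.

**Fewer offline contexts.** If $M<N$, one can run the planner with $\alpha=1$. The conditional means in Lemma 4 then sum to $\frac12(1-\frac NM)\sum_mQ_m\preceq0$, so that lemma still holds. Lemma 3, and hence Theorem 1, hold with $M$ in place of $N$ in the bounds.

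## 7 Conclusion

The guarantee for the planner and sampler follows from a regression bound, a determinant bound and one comparison of covariances. The comparison is short because the sampler plays the average of the planner's policies, so the two expected covariances cancel. For $\lambda\ge1$, the planner's adaptivity requires no extra offline data. We do not treat $\lambda<1$, which also lies outside the original theorem.

## Appendix A. Linear Regression

*Proof of Lemma 1.* Condition on all contexts and actions. The actions do not depend on the rewards, so the noise variables $\eta_1,\dots,\eta_N$ remain independent and 1-subgaussian. Let $\xi=(\Sigma')^{-1/2}\sum_n\phi'_n\eta_n$. Since $\sum_n\phi'_n\phi_n'^\top\preceq\Sigma'$,
$$\mathbb E\,e^{v^\top\xi}\le e^{\|v\|_2^2/2}\qquad\text{for all }v\in\mathbb R^d. \tag{8}$$

Put $v_{s,a}=(\Sigma')^{-1/2}\phi(s,a)$. By Eq. (2), $\widehat\theta-\theta^\star=(\Sigma')^{-1/2}\xi-\lambda(\Sigma')^{-1}\theta^\star$. Using $\Sigma'\succeq\lambda I$, we obtain
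$$|\phi(s,a)^\top(\widehat\theta-\theta^\star)|\le|v_{s,a}^\top\xi|+\sqrt\lambda\,\|\theta^\star\|_2\|v_{s,a}\|_2. \tag{9}$$

We claim that with probability at least $1-\delta/3$, all pairs $(s,a)$ satisfy $|v_{s,a}^\top\xi|\le2\min\{b_1,b_2\}\|v_{s,a}\|_2$.

- If $b_1\le b_2$, Eq. (8) and a union bound over the pairs give failure probability at most $2|\mathcal S\times\mathcal A|\,e^{-2b_1^2}\le\delta/3$.
- If $b_2<b_1$, take an independent $g\sim\mathcal N(0,I)$. By Eq. (8),
$$\mathbb E\,e^{\|\xi\|_2^2/4}=\mathbb E\,e^{g^\top\xi/\sqrt2}\le\mathbb E\,e^{\|g\|_2^2/4}=2^{d/2}.$$
Markov's inequality gives $\mathbb P(\|\xi\|_2>2b_2)\le2^{d/2}e^{-b_2^2}\le\delta/3$, and the claim follows from Cauchy–Schwarz.

On this event, the right side of Eq. (9) is at most $2\sqrt\beta\,\|\phi(s,a)\|_{(\Sigma')^{-1}}$. Maximizing over $a$, averaging over $s$ and applying Jensen's inequality gives $\mathrm{Err}\le2\sqrt{\beta\,U(\Sigma')}$. ∎

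## Appendix B. Matrix Concentration

*Proof of Lemma 2.* We first prove a one-step bound. Let $H$ be a fixed symmetric matrix, let $t\in\mathbb R$, and let $z$ be a random vector with $\|z\|_2\le1$ and $Q=\mathbb E\,zz^\top$. We claim that
$$\mathbb E\operatorname{tr}e^{H+tzz^\top}\ \le\ \operatorname{tr}e^H+(e^t-1)\operatorname{tr}(e^HQ)\ \le\ \operatorname{tr}e^{H+(e^t-1)Q}. \tag{10}$$
The first inequality could be deduced from the Golden–Thompson inequality. We instead obtain both as tangent-line bounds.

For a symmetric matrix $B$, let $G=H+xB$ and $f(x)=\operatorname{tr}e^G$. The derivative of the matrix exponential is given by Duhamel's formula, $\frac{d}{dx}e^G=\int_0^1e^{\tau G}Be^{(1-\tau)G}\,d\tau$. Hence
$$f'(x)=\operatorname{tr}(e^GB),\qquad f''(x)=\int_0^1\operatorname{tr}\big(e^{\tau G}\cdot Be^{(1-\tau)G}B\big)\,d\tau.$$
The integrand is the trace of a product of two positive semidefinite matrices, so $f$ is convex and $f(0)+f'(0)\le f(1)$. With $B=(e^t-1)Q$, this is the second inequality in Eq. (10).

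Now fix a value of $z$ and take $B=zz^\top$. The integrand becomes $(z^\top e^{\tau G}z)(z^\top e^{(1-\tau)G}z)$. Hölder's inequality in an eigenbasis of $G$ gives
$$z^\top e^{\tau G}z\le(z^\top e^Gz)^\tau\,\|z\|_2^{2(1-\tau)}\le(z^\top e^Gz)^\tau\qquad(0<\tau<1).$$
Applying this to both factors yields $f''\le z^\top e^Gz=f'$. The function $r\mapsto f(\ln r)$ has second derivative $(f''-f')(\ln r)/r^2$, so it is concave on $(0,\infty)$. Its tangent at $r=1$ gives
$$f(t)\le f(0)+(e^t-1)f'(0).$$
Taking the expectation over $z$ proves the first inequality in Eq. (10).

To finish, let $Q_i=\mathbb E_i[z_iz_i^\top]$ and
$$S_i=\sum_{j\le i}\big(t_jz_jz_j^\top-(e^{t_j}-1)Q_j\big),\qquad S_0=0.$$
Apply Eq. (10) conditionally on $\mathcal F_{i-1}$, with the $\mathcal F_{i-1}$-measurable matrix $H=S_{i-1}-(e^{t_i}-1)Q_i$. This gives $\mathbb E_i\operatorname{tr}e^{S_i}\le\operatorname{tr}e^{S_{i-1}}$. Therefore
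$$\mathbb E\,e^{\lambda_{\max}(S_T)}\le\mathbb E\operatorname{tr}e^{S_T}\le k.$$
By Markov's inequality, $S_T\preceq\ln(k/\rho)\,I$ with probability at least $1-\rho$. ∎
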